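# A short proof of the limit theorems for tests of subspace dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nordhausen, Oja and Tyler (2016) found the limiting null distributions of eigenvalue tests for the signal dimension in principal component analysis (PCA), fourth order blind identification (FOBI) and sliced inverse regression (SIR). We derive all three from one identity for a matrix inverse. Magnified to the scale of its noise eigenvalues, the sample matrix diverges, but a shifted inverse of it converges. Continuity of eigenvalues is then the only perturbation result needed. The argument uses no eigenvalue inequalities and no estimated eigenvectors or projections. It requires only fourth moments for FOBI and second moments for SIR.

## 1 Introduction

Linear dimension reduction keeps $q$ linear combinations of a $p$-variate observation as signal and discards the other $r=p-q$ as noise. Nordhausen, Oja and Tyler (2016), cited below as NOT16, test the value of $q$ for three classical methods. In each of them the noise appears as an eigenvalue of multiplicity $r$.

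(i) In PCA, the $r$ smallest eigenvalues of a scatter matrix share an unknown value $d$. The statistic is the variance of their estimates.

(ii) In FOBI, $r$ eigenvalues of a standardized fourth moment matrix equal $p+2$. The statistic is the mean squared deviation of their estimates from $p+2$.

(iii) In SIR, $r$ eigenvalues of the standardized between-slice covariance matrix vanish. The statistic is the mean of their estimates.

The main result of NOT16 is the limiting null distribution of these statistics (their Theorems 1, 3 and 5), and we prove all three statements. The common difficulty is visible in PCA. One would like to apply continuity of eigenvalues to $\sqrt n(\hat S-dI_p)$, where $\hat S$ is the sample scatter matrix, but the signal block of this matrix diverges. We therefore invert it. The signal eigenvalues are sent to zero, the noise eigenvalues survive, and continuity applies after all.

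The classical treatments of repeated eigenvalues follow the roots of a rescaled determinantal equation (Hsu, 1941) or analyse eigenvalues and eigenvectors jointly (Anderson, 1951, 1963). Eaton and Tyler (1991, 1994) gave simpler derivations through Wielandt's inequality and a counterpart for singular values, and NOT16 rests on these two papers. Schott (2006) used explicit inequalities to compare the smallest eigenvalues with those of a Schur complement. For tests of rank, which include SIR, another route is to control the estimated null spaces; see Portier and Delyon (2014) and Al-Sadoon (2017).

The closest precedent for our method is Usevich and Barthelmé (2024). They combine diagonal scaling, regularized inverses and Schur complements to find the leading terms of the eigenvalues of deterministic analytic matrix families, starting from Rellich's theorem. Our Lemma 1 is a two-block version of that idea for random sequences, proved without analyticity. In statistics, the rescaling goes back to Hsu (1941), and the reduction to nonrandom sequences is used by Anderson (1951, 1963). The SIR limit is due to Li (1991) and Bura and Cook (2001). A linearization of the FOBI noise block equivalent to ours, and the resulting constants, are stated in Nordhausen, Oja, Tyler and Virta (2017). The contribution here is a short common proof that uses none of these results.

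Section 2 contains the two tools. Sections 3, 4 and 5 state the model and the theorem for PCA, FOBI and SIR, and Section 6 compares the argument with earlier ones. The proofs are collected in the Appendix.

Throughout, $p$ is fixed and $r=p-q\ge1$. Matrices of order $p$ are partitioned into blocks $M_{11},M_{12},M_{21},M_{22}$ according to $p=q+r$; blocks with an index 1 are empty if $q=0$. We write $m_1$, $m_2$ and $s^2=m_2-m_1^2$ for the mean, mean square and variance of the entries of a vector, or of the eigenvalues of a symmetric matrix. The vector $\lambda(M)\in\mathbb R^r$ lists, in decreasing order, the $r$ eigenvalues of $M$ nearest to zero, with ties resolved in favour of positive values. The data are $n$ independent, identically distributed observations, and $\mathbb E_n$ is the average over them. Statistics may be defined arbitrarily on events of vanishing probability, such as that of a singular sample covariance matrix or an empty slice.

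## 2 Random symmetric matrices

Besides the law of large numbers and the central limit, Slutsky and continuous mapping theorems, we use three textbook facts.

- **Continuity.** The ordered eigenvalues of a symmetric matrix are continuous functions of its entries.
- **Block inversion.** If $C_{11}$ and the Schur complement $G=C_{22}-C_{21}C_{11}^{-1}C_{12}$ are invertible, then so is $C$, and $(C^{-1})_{22}=G^{-1}$.
- **Skorokhod representation.** If random vectors satisfy $C_n\to_d C$, then there are copies of them on one probability space with $C_n\to C$ almost surely (van der Vaart, 1998, Theorem 2.19).

The first lemma removes the signal eigenvalues.

**Lemma 1.** *Let $M_n$ be random symmetric $p\times p$ matrices, and let $\Delta_n=\operatorname{diag}(\delta_nI_q,I_r)$ with constants $0<\delta_n\to0$. If $\Delta_nM_n\Delta_n\to_d C$ and $C_{11}$ is invertible, then*
$$\lambda(M_n)\to_d\lambda(G),\qquad G=C_{22}-C_{21}C_{11}^{-1}C_{12}.$$

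For PCA and FOBI, the matrix $G$ has a distribution of the following kind.

**Definition 1.** A random symmetric $r\times r$ matrix $Z$ has the law $\mathcal S_r(\sigma_1,\sigma_2)$ if its entries are centred and jointly normal, and
$$\operatorname{Var}(\operatorname{tr}BZ)=2\sigma_1\operatorname{tr}(B^2)+\sigma_2(\operatorname{tr}B)^2\quad\text{for all symmetric }B.\tag{1}$$

Formula (1) is the quadratic form of the covariance matrix $\sigma_1(I+K)+\sigma_2\operatorname{vec}(I)\operatorname{vec}(I)'$ used by Tyler (1982) and NOT16, since the commutation matrix $K$ fixes $\operatorname{vec}(B)$. Taking $B=\operatorname{diag}(0,B_{22})$ shows that $Z\sim\mathcal S_p(\sigma_1,\sigma_2)$ implies $Z_{22}\sim\mathcal S_r(\sigma_1,\sigma_2)$. The second lemma is standard.

**Lemma 2.** *If $Z\sim\mathcal S_r(\sigma_1,\sigma_2)$, then $s^2(Z)$ and $m_1(Z)$ are independent, with*
$$r\,s^2(Z)\sim2\sigma_1\chi^2_{(r-1)(r+2)/2}\qquad\text{and}\qquad r\,m_1^2(Z)\sim(2\sigma_1+r\sigma_2)\chi^2_1.$$

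## 3 Testing for signal dimension in PCA

### 3.1 The model, hypothesis and statistic

Let $x=Az+\mu$ with $A$ invertible and $z$ spherical. Let $S$ be a scatter functional, that is, a positive definite matrix functional with $S(F_{Ax+\mu})=AS(F_x)A'$ for every invertible $A$ and every $\mu$. It is normalized by $S(F_z)=I_p$. Denote the eigenvalues of $S(F_x)$ by $d_1\ge\dots\ge d_p>0$, and those of its sample value $\hat S$ by $\hat d_1\ge\dots\ge\hat d_p$.

By equivariance and sphericity we may take $\mu=0$ and $A=D^{1/2}$, where $D=\operatorname{diag}(d_1,\dots,d_p)$. The assumption of NOT16 on the estimator then reads
$$\sqrt n(\hat S-D)\to_d D^{1/2}ZD^{1/2},\qquad Z\sim\mathcal S_p(\sigma_1,\sigma_2),\quad\sigma_1>0.\tag{2}$$
The null hypothesis is
$$H_{0q}:\quad d_1\ge\dots\ge d_q>d_{q+1}=\dots=d_p=d,$$
and the statistic is $T_q=s^2(\hat d_{q+1},\dots,\hat d_p)$.

A second statistic $V_q$ is the minimum of $s^2(U'\hat SU)$ over the $p\times r$ matrices $U$ whose columns are orthonormal and span an invariant subspace of $\hat S$. Equivalently, $V_q$ is the least variance of any $r$ of the numbers $\hat d_1,\dots,\hat d_p$.

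### 3.2 The asymptotic test

**Theorem 1** (NOT16, Theorem 1). *If (2) and $H_{0q}$ hold, then*
$$\frac{nrT_q}{2d^2\sigma_1}\to_d\chi^2_{(r-1)(r+2)/2}.$$
*If, in addition, each value among $d_1,\dots,d_q$ occurs fewer than $r$ times, then $\mathbb P(V_q=T_q)\to1$, so that $nV_q$ has the same limit as $nT_q$.*

## 4 Testing for signal dimension in FOBI

### 4.1 The model, hypothesis and statistic

Let $x=Az+\mu$ with $A$ invertible, $\mathbb Ez=0$, $\operatorname{Cov}(z)=I_p$ and $\mathbb E\|z\|^4<\infty$. Suppose that $z=(u',g')'$, where the noise $g\sim N_r(0,I_r)$ is independent of the signal $u\in\mathbb R^q$. The independent component model of NOT16 is the special case in which the coordinates of $u$ are also independent. Put
$$S_1=\operatorname{Cov}(x),\qquad S_2=\mathbb E\big[(x-\mu)(x-\mu)'S_1^{-1}(x-\mu)(x-\mu)'\big],\qquad R=S_1^{-1/2}S_2S_1^{-1/2},$$
and let $\hat S_1,\hat S_2,\hat R$ be the same functionals of the empirical distribution.

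An affine change of the data acts on $\hat S_1^{-1}\hat S_2$ by a similarity and so preserves the eigenvalues of $\hat R$. We may therefore take $x=z$, and then $R=\operatorname{diag}(R_{11},(p+2)I_r)$. The null hypothesis is
$$H_{0q}:\quad\text{the eigenvalue }p+2\text{ of }R\text{ has multiplicity }r,$$
which says that $R_{11}-(p+2)I_q$ is invertible. The statistic is
$$T_q=m_2\big(\lambda(\hat R-(p+2)I_p)\big).$$

**Remark 1.** With $M=\hat R-(p+2)I_p$, NOT16 writes $T_q$ both as $\min m_2(U'MU)$ and as $\min m_1(U'M^2U)$, over $U'U=I_r$. These can differ when $M$ is indefinite: for $M=\operatorname{diag}(1,-1)$ and $r=1$ they are 0 and 1. Our $T_q$ is the second minimum, which is the statistic treated in their proof.

### 4.2 The asymptotic test

**Theorem 2** (NOT16, Theorem 3). *In this model, $H_{0q}$ implies*
$$nrT_q\to_d2\sigma_1\chi^2_{(r-1)(r+2)/2}+(2\sigma_1+r\sigma_2)\chi^2_1,$$
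*where the two chi-squared variables are independent, $\sigma_1=\operatorname{Var}(\|z\|^2)+8$ and $\sigma_2=4$.*

## 5 Testing for signal dimension in SIR

### 5.1 The model, hypothesis and statistic

We now observe a response $y$ together with $x=Az+\mu$, where $A$ is invertible, $\mathbb Ez=0$ and $\operatorname{Cov}(z)=I_p$. Suppose that $z=(u',g')'$, where $g\in\mathbb R^r$ is independent of $(y,u)$ but need not be normal.

Fix a partition of the real line into $H>q+1$ slices $\mathbb S_h$ with $p_h=\mathbb P(y\in\mathbb S_h)>0$. With $\mu_h=\mathbb E(x\mid y\in\mathbb S_h)$, put
$$S_1=\operatorname{Cov}(x),\qquad S_2=\sum_{h=1}^Hp_h(\mu_h-\mu)(\mu_h-\mu)',\qquad R=S_1^{-1/2}S_2S_1^{-1/2}.$$
Hats again denote empirical versions, and we may again take $x=z$. The null hypothesis is
$$H_{0q}:\quad\operatorname{rank}R=q,$$
and $T_q$ is the mean of the $r$ smallest eigenvalues of $\hat R$.

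### 5.2 The asymptotic test

**Theorem 3** (NOT16, Theorem 5). *In this model, $H_{0q}$ implies $nrT_q\to_d\chi^2_{r(H-q-1)}$.*

## 6 Final remarks

The proof in NOT16 uses three approximation lemmas, one for each method. Each imports rates from Eaton and Tyler (1991) or (1994) and carries them through the statistic. Here the lemmas and the imported results are all replaced by the single limit (3) below. The other routes mentioned in the Introduction also need a step beyond the continuity of eigenvalues: control of eigenvectors or projections, a comparison inequality, or convergence of the roots of a polynomial whose degree drops in the limit. No such step occurs here. The remaining work is to find the limit of the sample matrix itself, and for FOBI this includes the constants, which NOT16 quotes from another paper.

Lemma 1 asks for no rate of convergence in the signal block, and this keeps the moment conditions low. NOT16 uses root-$n$ convergence of the whole matrix, for which it invokes eighth moments in the FOBI case. On the other hand, its approximation lemmas give explicit orders for the remainders. These orders are not part of the three theorems, and we do not derive them.

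## 7 Appendix

### 7.1 Proofs for Section 2

**Proof of Lemma 1.** Put $C_n=\Delta_nM_n\Delta_n$. As $M_n$ is a function of $C_n$, the Skorokhod representation lets us assume that $C_n\to C$ almost surely. Fix a sample point where this holds, and choose $c$ such that $G+cI_r$ is positive definite.

The matrices $C_n+c\Delta_n^2$ tend to $C+\operatorname{diag}(0,cI_r)$, whose Schur complement is $G+cI_r$. By block inversion they are eventually invertible, and since $\Delta_n\to\operatorname{diag}(0,I_r)$,
$$(M_n+cI_p)^{-1}=\Delta_n\,(C_n+c\Delta_n^2)^{-1}\Delta_n\ \longrightarrow\ \begin{pmatrix}0&0\\0&(G+cI_r)^{-1}\end{pmatrix}.\tag{3}$$
By continuity, the $r$ largest eigenvalues on the left tend to those of $(G+cI_r)^{-1}$, and the other $q$ tend to zero. Applying $t\mapsto1/t-c$, we see that $r$ eigenvalues of $M_n$ tend to those of $G$, while the other $q$ diverge in absolute value. Hence $\lambda(M_n)\to\lambda(G)$. ∎

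**Proof of Lemma 2.** Extend $B_0=I_r/\sqrt r$ to a basis $B_0,\dots,B_\nu$ of the symmetric matrices that is orthonormal for the trace inner product. Here $\nu=r(r+1)/2-1=(r-1)(r+2)/2$, and $\operatorname{tr}B_j=0$ for $j\ge1$. For the coordinates $\xi_j=\operatorname{tr}B_jZ$, formula (1) gives
$$\operatorname{Var}\Big(\sum_jt_j\xi_j\Big)=2\sigma_1\sum_jt_j^2+r\sigma_2t_0^2.$$
Thus the $\xi_j$ are independent centred normal variables, with variance $2\sigma_1+r\sigma_2$ for $j=0$ and $2\sigma_1$ otherwise. Finally, $r\,m_1^2(Z)=\xi_0^2$ and $r\,s^2(Z)=\operatorname{tr}Z^2-\xi_0^2=\xi_1^2+\dots+\xi_\nu^2$. ∎

### 7.2 Proofs for Section 3

**Proof of Theorem 1.** Take $M_n=\sqrt n(\hat S-dI_p)$ and $\delta_n=n^{-1/4}$. By (2),
$$\Delta_nM_n\Delta_n=\begin{pmatrix}\hat S_{11}-dI_q&n^{1/4}\hat S_{12}\\n^{1/4}\hat S_{21}&\sqrt n(\hat S_{22}-dI_r)\end{pmatrix}\to_d\begin{pmatrix}D_{11}-dI_q&0\\0&dZ_{22}\end{pmatrix},$$
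and $D_{11}-dI_q$ is invertible under $H_{0q}$. Since $\hat d_j\to_Pd_j$, with probability tending to one the $r$ smallest eigenvalues of $\hat S$ are those nearest to $d$, and then $nT_q=s^2(\lambda(M_n))$. Lemmas 1 and 2 give
$$nrT_q\to_d d^2\,r\,s^2(Z_{22})\sim2d^2\sigma_1\chi^2_{(r-1)(r+2)/2}.$$

Under the additional condition, $\{q+1,\dots,p\}$ is the only set of $r$ indices on which $d_j$ is constant. The variance of the $\hat d_j$ therefore tends in probability to zero on this set, and to a positive number on each of the finitely many others. Hence $\mathbb P(V_q=T_q)\to1$. ∎

### 7.3 Proofs for Section 4

**Proof of Theorem 2.** Take $M_n=\sqrt n(\hat R-(p+2)I_p)$ and $\delta_n=n^{-1/4}$. Since $nT_q=m_2(\lambda(M_n))$ and $m_2=s^2+m_1^2$, Lemmas 1 and 2 reduce the theorem to
$$\Delta_nM_n\Delta_n\to_d\operatorname{diag}\big(R_{11}-(p+2)I_q,\ Z\big),\qquad Z\sim\mathcal S_r(\tau+8,4),\tag{4}$$
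where $\tau=\operatorname{Var}(\|z\|^2)$.

*Linearization.* Write $z_1,\dots,z_p$ for the coordinates of $z$, and let
$$\Psi(z)=(\|z\|^2-p-4)(zz'-I_p)-2I_p.$$
The standardized observations are $\hat z=\hat S_1^{-1/2}(z-\mathbb E_nz)=z+Lz+\ell$, where $L=\hat S_1^{-1/2}-I_p$ and $\ell=-\hat S_1^{-1/2}\mathbb E_nz$ are $O_P(n^{-1/2})$. As $\mathbb Ezz'=\mathbb E_n\hat z\hat z'=I_p$, we have
$$\mathbb E\Psi(z)=R-(p+2)I_p,\qquad\mathbb E_n\Psi(\hat z)=\hat R-(p+2)I_p.$$
Now $\Psi(z+Lz+\ell)$ is a polynomial in $(L,\ell)$ whose coefficients have degree at most four in $z$. The law of large numbers applies to these coefficients and gives
$$\hat R-(p+2)I_p=\mathbb E_n\Psi(z)+\sum_j\ell_j\,\mathbb E[\partial_j\Psi]+\sum_{j,k}L_{jk}\,\mathbb E[z_k\partial_j\Psi]+o_P(n^{-1/2}).\tag{5}$$

*The signal and mixed blocks.* The two sums in (5) are $O_P(n^{-1/2})$, so in (4) they can affect only the noise block. The signal block converges by the law of large numbers.

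The matrix $\Psi_{12}=(\|z\|^2-p-4)ug'$ is centred and at most cubic in $u$. Since $g$ is normal and independent of $u$, its entries have finite absolute moments of order $4/3$. For independent copies $\xi_i$ of a centred variable with this moment, the strong law of Marcinkiewicz and Zygmund (1937) states that $n^{-3/4}\sum_{i\le n}\xi_i\to0$ almost surely. Thus $n^{1/4}\mathbb E_n\Psi_{12}\to0$, as required. (With sixth moments, Chebyshev's inequality is enough for this step.)

*The noise block.* Put $w_j=z_j^2-1$. For $a>q$,
$$\Psi_{aa}=(z_a^4-6z_a^2+3)+w_a\sum_{j\ne a}w_j,\tag{6}$$
and therefore
$$\partial_j\Psi_{aa}=2z_jw_a\quad(j\ne a),\qquad\partial_a\Psi_{aa}=4(z_a^3-3z_a)+2z_a\sum_{j\ne a}w_j.$$
The variable $z_a$ is standard normal and independent of the other coordinates. Both $w_a$ and $z_a^3-3z_a$ are orthogonal to $1$ and $z_a$, and every $w_j$ is centred. Hence all these derivatives are orthogonal to $1,z_1,\dots,z_p$.

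Replacing $g$ by $Og$, with $O$ orthogonal, preserves the law of $z$ and turns $\Psi_{22}$ into $O\Psi_{22}O'$. The same orthogonality therefore holds for the derivatives of $v'\Psi_{22}v$ for every unit vector $v$. So both sums in (5) vanish on the whole noise block.

The two summands in (6) are centred and uncorrelated, with variances $24$ and $2(\tau-2)$. For distinct $a,b>q$, the only term of $\Psi_{aa}\Psi_{bb}$ with nonzero mean is $w_a^2w_b^2$. Thus
$$\operatorname{Var}(\Psi_{aa})=2\tau+20,\qquad\operatorname{Cov}(\Psi_{aa},\Psi_{bb})=4.$$
It follows that
$$\operatorname{Var}(\operatorname{tr}B\Psi_{22})=2(\tau+8)\operatorname{tr}(B^2)+4(\operatorname{tr}B)^2$$
for diagonal $B$ and, by the same invariance, for every symmetric $B$. The central limit theorem gives $\sqrt n\,\mathbb E_n\Psi_{22}\to_dZ$, which proves (4). ∎

### 7.4 Proofs for Section 5

**Proof of Theorem 3.** Let $\hat S_1^{-1}=W'W$ be the Cholesky factorization, with $W$ upper triangular and positive on the diagonal. Then $W\to_PI_p$. Take $M_n=nW\hat S_2W'$ and $\delta_n=n^{-1/2}$. The matrix $M_n$ is positive semidefinite and similar to $n\hat R$, so $nT_q=m_1(\lambda(M_n))$. Because $W_{21}=0$, we also have $\Delta_nW\Delta_n^{-1}\to_PI_p$.

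Let $f_h$ be the proportion of observations in slice $h$, and $\bar z_h$ their mean. Let $Y$ be the $p\times H$ matrix with columns $\sqrt{f_h}\,\bar z_h$. Then
$$\hat S_2=Y(I_H-\hat\pi\hat\pi')Y',\qquad\hat\pi=(\sqrt{f_1},\dots,\sqrt{f_H})'\to_P\pi=(\sqrt{p_1},\dots,\sqrt{p_H})'.$$

The first $q$ rows of $Y$ converge in probability to the matrix $\Gamma$ with columns $\sqrt{p_h}\,\mathbb E(u\mid y\in\mathbb S_h)$. We have $\Gamma\pi=\mathbb Eu=0$, and $\Gamma\Gamma'$ is invertible because $R=\operatorname{diag}(\Gamma\Gamma',0)$ has rank $q$.

The last $r$ rows of $Y$ have columns $f_h^{-1/2}\,\mathbb E_n[g\,\mathbb I(y\in\mathbb S_h)]$. By independence, the vectors $g\,\mathbb I(y\in\mathbb S_h)$ are centred and mutually uncorrelated, with covariance matrices $p_hI_r$. Multiplied by $\sqrt n$, these rows therefore converge in distribution to an $r\times H$ matrix $N$ of independent standard normal variables.

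Hence $\sqrt n\,\Delta_nY\to_d(\Gamma',N')'$, and
$$\Delta_nM_n\Delta_n\to_d\begin{pmatrix}\Gamma\\N\end{pmatrix}(I_H-\pi\pi')\begin{pmatrix}\Gamma\\N\end{pmatrix}'=\begin{pmatrix}\Gamma\Gamma'&\Gamma N'\\N\Gamma'&N(I_H-\pi\pi')N'\end{pmatrix}.$$
The Schur complement of the limit is $NPN'$, where
$$P=I_H-\pi\pi'-\Gamma'(\Gamma\Gamma')^{-1}\Gamma.$$
As $\|\pi\|=1$ and $\Gamma\pi=0$, this is an orthogonal projection of rank $H-q-1$. By Lemma 1, $nrT_q\to_d\operatorname{tr}(NPN')$. The $r$ rows of $N$ contribute independent $\chi^2_{H-q-1}$ variables to this trace, which therefore has the law $\chi^2_{r(H-q-1)}$. ∎
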